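# Cooperating in a Line without Convexity: Backfire, Uncertainty and Grand Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms in a line, each of which receives a state such as a pollution level, earns a profit and passes a state on. Profits are bounded and transferable, a cleaner intake never hurts, and firms outside a coalition maximize their own profits. No concavity is assumed. We give each firm a *backfire index*, which is zero when a better intake never gives the firm a reason to release a worse outflow. We obtain three results. Firstly, if the state is a single number and the line faces exogenous shocks with finite support, a subsidy equal to the expected sum of the indices stabilizes the grand coalition. Without backfire the core is therefore non-empty. We construct a core allocation, although the core may contain no marginal vector. Secondly, the same bound holds for deterministic lines with arbitrary states. Thirdly, the bound is tight in the worst case over neighboring firms. In both settings, zero backfire is thus the exact condition on a technology that guarantees a non-empty core. The guarantee fails when shocks and vector-valued states are combined.

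*Key words:* cooperative game; sewage discharge; core; uncertainty; non-convexity; subsidy

## 1. Introduction

Rivers do not respond to pollution smoothly or predictably. In the summer of 2022, saline discharges combined with heat and low water to set off an algal bloom that killed hundreds of tonnes of fish in the Oder (Free et al. 2023). The firms along a river add complications of their own. Treatment plants come in whole units, and a firm that receives cleaner water may take the opportunity to discharge more. An agreement among such firms can last only if no group of them would do better alone, that is, only if it lies in the core.

Liu et al. (2023) show that the core of the sewage discharge game (SDG) is non-empty when the river is deterministic and profits are concave. They attribute this to the positions of the firms in a line, a structure shared by assembly lines and pipelines. They ask which games in a line have a non-empty core, and propose directional-convexity as a sufficient condition. The difficulty is that members of a coalition may be separated by outsiders, who keep part of any improvement and pass on the rest.

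This paper takes up their problem through three questions. (i) Does a stable allocation exist when technologies are non-convex and the river is random? (ii) Which property of an individual firm makes a line stable? (iii) When that property fails, how large a subsidy is needed?

We allow each firm an arbitrary bounded menu of profits and outflows, provided that a cleaner intake never hurts. A firm *backfires* if improving its intake leads it to worsen its outflow. Keeping part or all of an improvement is not backfire. We measure backfire in money by an index that depends on that firm alone.

First, we consider a scalar state and exogenous shocks with finite support. We prove that the subsidy needed for stability is at most the expected sum of the indices (Theorem 1). In particular, the SDG has a non-empty core under random hydrology and arbitrary nondecreasing profits, as long as the basic discharge levels remain feasible. With concave profits, threshold damages can also be added. The core allocation is implemented by contracts between neighbors.

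Second, we prove the same bound for deterministic lines with arbitrary states, such as vectors of pollutants (Theorem 2). Without backfire, the downstream incremental allocation lies in the core. It remains stable when outsiders regroup into consecutive coalitions that do not backfire.

Third, we show that for any given firms, the bound can be approached by placing neighbors of index zero around them (Theorem 3). This yields a necessary and sufficient condition on technologies (Corollary 1). Convexity conditions cannot explain these results. The core in Theorem 1 may contain no marginal vector, and the SDG itself need not be directional-convex in the order of the river.

Section 2 reviews related work and Section 3 sets up the model. Section 4 defines backfire. Section 5 treats scalar lines under uncertainty, Section 6 treats deterministic lines and necessity, and Section 7 concludes. The proofs are in the Electronic Companion.

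## 2. Literature Review

Our work draws on three streams: river-sharing games, core non-emptiness, and subsidies and payment design.

### 2.1. River-Sharing Games

Ambec and Sprumont (2002) introduce the downstream incremental allocation for sharing water. Ambec and Ehlers (2008) show that it is stable for satiable agents with concave benefits if outsiders do not cooperate. They also show that no stable allocation need exist if outsiders do cooperate. Steinmann and Winkler (2019) study the same allocation when emissions damage downstream agents, and van den Brink et al. (2012) consider rivers with several springs. Agreements under random flows are studied by Kilgour and Dinar (2001) and Ambec et al. (2013).

The closest results to ours are those of Ambec and Ehlers (2008) and Liu et al. (2023). We recover the stability of the downstream incremental allocation in both models. We know of no earlier core theorem that allows non-convexity, uncertainty and reacting outsiders together.

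### 2.2. Core Non-emptiness

For pollution games with convex technologies, Chander and Tulkens (1997) and Helm (2001) prove that the $\gamma$-core is non-empty. Externalities can otherwise empty the core (Shapley and Shubik 1969, Aivazian and Callen 1981). Atay and Trudeau (2024) give general results for coalitions that choose before or after all outsiders.

Convexity (Shapley 1971), permutational convexity (Granot and Huberman 1982) and directional-convexity all work by placing a marginal vector in the core. Two other classical arguments use a one-dimensional structure. One applies when only connected coalitions can act (Greenberg and Weber 1986, Demange 2004). The other applies to a single public good, where Moulin (1987) gives each agent its benefit from a reference level of the good.

These two settings resemble the extremes in which an outsider passes on nothing or everything. We treat the responses in between. Our allocation borrows Moulin's idea of a reference level, which we recompute at each firm and after each shock.

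### 2.3. Subsidies and Payment Design

Stabilizing a grand coalition by a subsidy is studied by Bachrach et al. (2009) and Liu et al. (2018). We bound the subsidy by a sum of terms, one for each firm. Our payments use a known device: an option on a sum of comonotonic quantities splits into options on the summands (Jamshidian 1989, Dhaene et al. 2002). The new step is to apply it to a firm's myopic profit and to the value that its myopic outflow leaves downstream.

## 3. Preliminaries

### 3.1. Line Model

Firms $N=\{1,\dots,n\}$ are numbered from upstream to downstream. There are exogenous shocks $\omega_1,\dots,\omega_n$ with finite support and an arbitrary joint distribution. Firm $i$ observes $h=(\omega_1,\dots,\omega_i)$ before it acts. We call such a history a *situation* if its probability $\mu_h$ is positive.

Let $H_i$ be the set of situations of firm $i$, and let $H=\bigcup_iH_i$. The immediate successors of $h$ form the set $C(h)$, and $\mu_{c|h}=\mu_c/\mu_h$ for $c\in C(h)$. The empty history has $\mu_\varnothing=1$ and $C(\varnothing)=H_1$.

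States lie in non-empty partially ordered sets $P_0,\dots,P_n$, where smaller means cleaner. The initial state $p_0\in P_0$ is given. In situation $h\in H_i$, firm $i$ receives an *intake* $p\in P_{i-1}$ and selects an *option* $(\pi,q)$ from a menu $M_h(p)\subseteq\mathbb R\times P_i$. It earns $\pi$, and its *outflow* $q$ is the next firm's intake. Any random change in the water between two firms is included in the second firm's menu.

Profits are uniformly bounded. Each menu has a designated profit-maximizing option $(\varphi_h(p),\sigma_h(p))$, called the *myopic option*. We maintain one assumption throughout.

**Assumption 1.** *If $p'\le p$ and $(\pi,q)\in M_h(p)$, then some $(\pi',q')\in M_h(p')$ has $\pi'\ge\pi$ and $q'\le q$.*

The intake set, outflow set, menus and myopic options of one situation form a *technology*. A line is *scalar* if every $P_i$ is a subset of $\mathbb R$ with its usual order. It is *deterministic* if each firm has one situation, in which case we write $i$ for $h$. Assumption 1 holds automatically if the order is equality.

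### 3.2. Games with Externalities and Subsidies

A *plan* assigns to every situation $h$ an option $(\pi_h,q_h)\in M_h(p_h)$. Here $p_h$ is the outflow in the preceding situation, or $p_0$ if $h\in H_1$. For $A\subseteq H$, an *$A$-plan* is a plan that uses the myopic option in every situation outside $A$.

Firms are risk neutral and utility is transferable. An outsider's profit does not depend on later decisions, so its myopic option is always optimal for it. The $\gamma$-characteristic function is therefore

$$
v(S)=\sup_{H_S\text{-plans}}\ \sum_{h\in H_S}\mu_h\pi_h,\qquad H_S=\bigcup_{i\in S}H_i .
$$

The minimum subsidy that stabilizes the grand coalition is

$$
\operatorname{sub}(v)=\min\{\alpha(N):\alpha\in\mathbb R^n,\ \alpha(S)\ge v(S)\text{ for all }S\subseteq N\}-v(N).
$$

The core is non-empty if and only if $\operatorname{sub}(v)=0$.

### 3.3. Notations

**Table 1. Notations and expressions**

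| Notation | Meaning |
|---|---|
| $[j:i]$ | the consecutive firms $j,\dots,i$ |
| $\alpha(S)$ | $\sum_{i\in S}\alpha_i$ |
| $t^+$ | $\max\{t,0\}$ |
| $U_h(p,q)$ | $\sup\{\pi:(\pi,q')\in M_h(p),\ q'\le q\}$, with $\sup\varnothing=-\infty$ |
| marginal vector | the vector of marginal contributions when firms join in some fixed order |
| downstream incremental allocation | the marginal vector $\alpha_i=v([1:i])-v([1:i-1])$ |

## 4. Backfire in Discharge Problems

### 4.1. The Backfire Index

Suppose that a firm's intake changes from $p$ to $p'$. The firm gains $\varphi_h(p')-\varphi_h(p)$. Keeping its outflow as clean as before would cost it $\varphi_h(p')-U_h(p',\sigma_h(p))$. A conflict with downstream firms arises when both amounts are positive, and the index records the smaller one.

**Definition 1.** The *backfire index* of situation $h$ is

$$
\beta_h=\sup_{p,p'}\Big[\varphi_h(p')-\max\big\{\varphi_h(p),\,U_h(p',\sigma_h(p))\big\}\Big]. \tag{1}
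$$

The *total backfire* of the line is $B=\sum_{h\in H}\mu_h\beta_h$.

The index is finite because profits are bounded. It is nonnegative because we may take $p'=p$.

**Lemma 1.** *In a scalar line,*

$$
\beta_h=\sup_{p'\le p}\big[\varphi_h(p')-U_h(p',\sigma_h(p))\big].
$$

*In particular, $\beta_h=0$ if $\sigma_h$ is nondecreasing.*

In a deterministic line, consecutive firms $J=[j:i]$ may act as one firm, which we call a *bloc*. Its menu $M_J(p)$ consists of the attainable pairs of total profit and last outflow, and it inherits Assumption 1. When the bloc has a designated profit-maximizing option $(\varphi_J(p),\sigma_J(p))$ for every $p$, we define $U_J$ and $\beta_J$ in the same way.

### 4.2. Technologies without Backfire

Let the state sets be compact intervals that contain all feasible outflows. A *discharger* with intake $p$ chooses $x\in[a,u]$ and obtains

$$
q=k(p)+x\le b,\qquad \pi=f(x)-D(p)-E(q).
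$$

The residual pollution $k$ and the damages $D$ and $E$ are nondecreasing real functions. The basic level is always feasible, that is, $k(p)+a\le b$ for every intake $p$. All data may depend on the situation.

**Proposition 1.** *A discharger satisfies Assumption 1. Its index is zero in each of the following cases.*

*(a) The function $f$ is nondecreasing, $E=0$, and the myopic option is the largest feasible discharge.*

*(b) The function $f$ is concave, $f$ and $k$ are continuous, $D$ and $E$ are lower semicontinuous, and ties are broken toward the cleanest outflow.*

*In a deterministic line, a bloc of dischargers of type (b) also has index zero if it breaks ties toward the cleanest outflow.*

Case (a) contains the SDG and allows profit functions with jumps. With $k(p)=p-e$ and $b=0$, where $e$ is the local inflow, it contains water sharing among satiable agents. Case (b) allows threshold damages and nonlinear self-purification. It also describes an assembly line in which $p$ is a delay, expediting has a convex cost, and $E$ is a lateness penalty.

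Backfire can appear as soon as a plant has a minimum operating scale.

**Example 1.** Take three firms with $p_0=0$, no degradation, tolerances $b=(2,3,3)$ and profits $f_i(x)=x$. Let $x_1\in[0,2]$, $x_2\in\{0,2\}$ and $x_3\in[0,1]$. The myopic discharges are $(2,0,1)$, so $v(\{3\})=1$. If firm 1 cuts its discharge to 1, firm 2 opens and releases dirtier water than before. Hence $v(\{1,2\})=3=v(N)$, and the core is empty.

## 5. Scalar Lines under Uncertainty

Throughout this section the line is scalar.

### 5.1. Algorithm with Splitting Strategy

The grand coalition solves a dynamic program. Put $\bar W_h=0$ for $h\in H_n$, and define the remaining functions recursively by

$$
W_h(p)=\sup_{(\pi,q)\in M_h(p)}\big[\pi+\bar W_h(q)\big],\qquad
\bar W_h(q)=\sum_{c\in C(h)}\mu_{c|h}W_c(q). \tag{2}
$$

Then $v(N)=\bar W_\varnothing(p_0)$. These functions are bounded, and they are nonincreasing by Assumption 1 and backward induction. The myopic profit $\varphi_h$ is also bounded and nonincreasing, and so is

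$$
G_h(p)=\sup_{r\ge p}\bar W_h(\sigma_h(r)).
$$

If $\sigma_h$ is nondecreasing, $G_h(p)$ is simply the value that the myopic outflow leaves to the downstream firms.

We divide $v(N)$ by repeated use of the following form of the comonotonic decomposition cited in Section 2.3.

**Lemma 2.** *Let $F_1,\dots,F_m$ be bounded nonincreasing functions on a non-empty set $P\subseteq\mathbb R$. Every $L\in\mathbb R$ can be written as $L_1+\dots+L_m$, with each $L_j$ nondecreasing in $L$, so that*

$$
\sum_{j=1}^m\big(F_j(p)-L_j\big)^+=\Big(\sum_{j=1}^mF_j(p)-L\Big)^+\quad\text{for all }p\in P.
$$

*For $m=2$ one can take $L_1=\sup_p\min\{F_1(p),\,L-F_2(p)\}$.*

We call this *splitting $L$ among $F_1,\dots,F_m$*, and we always use the stated formula when $m=2$.

**Algorithm 1 (Splitting Algorithm).**

1. Compute (2) from downstream to upstream, and set $\bar L_\varnothing=v(N)$.
2. Once $\bar L_h$ is known for a history $h$ with successors, split it among the functions $\mu_{c|h}W_c$, $c\in C(h)$. Denote the parts by $\mu_{c|h}L_c$.
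3. Once $L_h$ is known, split $L_h+\beta_h$ between $\varphi_h$ and $G_h$:
$$
y_h=\sup_p\min\{\varphi_h(p),\,L_h+\beta_h-G_h(p)\},\qquad \bar L_h=L_h+\beta_h-y_h .
$$
4. When all situations have been treated, return $\alpha_i=\sum_{h\in H_i}\mu_hy_h$ for each $i\in N$.

The number $L_h$ is the amount promised to the current firm and those below it, and $y_h$ is the current firm's share. To interpret Step 3, suppose that $\sigma_h$ is nondecreasing and that $\varphi_h(\hat p)+G_h(\hat p)=L_h$ for some $\hat p$. The firm then receives $\varphi_h(\hat p)$, its profit as a free-rider at the reference intake $\hat p$.

The promises define the *tariffs*

$$
\tau_h(p)=\big(W_h(p)-L_h\big)^+,\qquad \bar\tau_h(q)=\big(\bar W_h(q)-\bar L_h\big)^+ .
$$

**Lemma 3.** *The tariffs have the following properties.*

*(a) If $h$ has successors, then $\bar\tau_h=\sum_{c\in C(h)}\mu_{c|h}\tau_c$. Moreover, $\bar\tau_\varnothing(p_0)=0$. For $h\in H_n$ we have $\bar L_h\ge0$ and $\bar\tau_h=0$.*

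*(b) Every option $(\pi,q)\in M_h(p)$ satisfies $\pi-y_h\le\tau_h(p)-\bar\tau_h(q)$.*

*(c) The myopic option also satisfies $0\le\tau_h(p)-\bar\tau_h(\sigma_h(p))$.*

By (b), a member of a coalition can earn more than its share only by reducing the tariff value of the water. By (c), an outsider never raises that value. Since the value starts at zero, no coalition can gain.

### 5.2. Core Non-emptiness and Core Allocations

**Theorem 1.** *In a scalar line, the output of Algorithm 1 satisfies $\alpha(N)\le v(N)+B$. For every $A\subseteq H$ and every $A$-plan,*

$$
\sum_{h\in A}\mu_h\pi_h\le\sum_{h\in A}\mu_hy_h. \tag{3}
$$

*Consequently $\operatorname{sub}(v)\le B$. If $B=0$, and in particular if every $\sigma_h$ is nondecreasing, then $\alpha$ is in the core.*

Inequality (3) is stronger than the core constraints, because it also covers coalitions whose membership depends on the shocks. The allocation has further properties that matter in practice.

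**Proposition 2.** *Suppose that the line is scalar and $B=0$.*

*(a) In every situation, $\varphi_h(d_h)\le y_h\le\sup_p\varphi_h(p)$, where $d_h$ is the intake when all firms are myopic.*

*(b) If $p_0$ is replaced by a cleaner state in $P_0$, no share $y_h$ decreases.*

*(c) Let each firm $i\ge2$ pay its upstream neighbor $\tau_h(p)$ on receiving $p$ in situation $h$. Along any optimal plan of the grand coalition, each firm's option maximizes its conditional expected profit net of payments, and this net profit equals $y_h$.*

Thus the firms need only bilateral contracts, and the payments balance for every realization of the shocks.

**Remark 1 (Computation).** Suppose that the shocks are independent, each menu depends only on the firm's own shock, and every $\sigma_h$ is nondecreasing. Let there be at most $s$ values per shock, $m$ states per firm and $r$ options per menu. Then $W_h$ depends only on $(i,\omega_i)$, and (2) takes $\mathcal O(nsmr)$ operations. The shares along the realized history take $\mathcal O(nsm)$ more.

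**Remark 2 (Root trees).** The proof uses only that the situations form a rooted tree. It never uses $\sum_c\mu_{c|h}=1$. Theorem 1 therefore also holds for a river that forks and never merges, provided that each firm passes one scalar outflow to all its immediate successors and knows the shocks that its predecessor knows. The leaves of the tree replace $H_n$.

The familiar allocations do not suffice under uncertainty.

**Example 2.** Section EC.2.1 gives a scalar line with four firms, two states and $B=0$ whose core is the single point $(0,\frac13,\frac13,\frac13)$. This point is not a marginal vector. Hence Theorem 1 cannot follow from any condition that places a marginal vector in the core.

## 6. General States and Necessity

### 6.1. Deterministic Lines

Without uncertainty, the state can be arbitrary. It may list several pollutants or record every upstream decision.

**Theorem 2.** *Consider a deterministic line with arbitrary partially ordered state sets.*

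*(a) We have $\operatorname{sub}(v)\le B$.*

*(b) Let $\alpha$ be the downstream incremental allocation, and let $S\subseteq N$. Suppose that $N\setminus S$ is partitioned into blocs of index zero, each using its myopic option. Then $S$ earns at most $\alpha(S)$. In particular, $\alpha$ is in the core if $B=0$.*

Part (b) gives a partial answer to the question of Liu et al. (2023) about several coexisting coalitions. For dischargers of type (b) in Proposition 1, one allocation is stable against every regrouping of the outsiders into consecutive blocs. The negative result of Ambec and Ehlers (2008) shows that arbitrary regroupings cannot be allowed.

**Remark 3.** Theorem 4 of Liu et al. (2023) states that the SDG is directional-convex, and its proof uses the order of the river. Section EC.2.2 gives an SDG with linear profits that violates the defining inequality in this order. Their conclusion that the downstream incremental allocation is in the core remains true, by Theorem 2(b).

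### 6.2. Tightness of the Subsidy Bound

A *supplier* is a technology with only one possible intake, and a *customer* is a technology with only one possible outflow. By (1), both have index zero.

**Theorem 3.** *Take any line with total backfire $B$ and any $\varepsilon>0$. One can insert a supplier before each firm and a customer after it so that the resulting game $\tilde v$ has $\operatorname{sub}(\tilde v)\ge B-\varepsilon$. The new line also has total backfire $B$. It is scalar if the original line is scalar, and deterministic if the original line is deterministic.*

Together, the three theorems identify the technologies that guarantee stability.

**Corollary 1.** *(a) Let $\mathcal F$ be a class of technologies containing all suppliers and customers. Every deterministic line built from $\mathcal F$ has a non-empty core if and only if every technology in $\mathcal F$ has index zero.*

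*(b) Let $\mathcal F$ be a class of scalar technologies containing all scalar suppliers and customers. Every line built from $\mathcal F$, with or without shocks, has a non-empty core if and only if every technology in $\mathcal F$ has index zero.*

Necessity here concerns a guarantee over all lines. A particular line with backfire may still have a non-empty core.

Finally, Theorems 1 and 2 cannot be merged to cover shocks and vector states together.

**Example 3.** Each firm $j\in\{1,2,3\}$ appends a coordinate to the state. It chooses $z_j=1$ at profit $0$, or $z_j=0$ at profit $-1$. Vectors are ordered coordinatewise. A shock then selects $l\in\{1,2,3\}$ uniformly. Firms 4, 5 and 6 have no choices, and each has outflow $t=\sum_{j\ne l}z_j$. Firm $3+l$ earns 3 if $t\le1$, and all other downstream profits are zero.

Every index is zero, since a higher myopic profit always comes with a cleaner outflow. Cleaning one, two or three coordinates yields $2-1$, $3-2$ or $3-3$, so $v(N)=1$. Each of the three coalitions $\{j\}\cup\{3+l:l\ne j\}$ has value 1. Singletons have value 0, and no firm belongs to more than two of these coalitions. Stability thus requires $\alpha(N)\ge3/2$, and the core is empty.

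Firms 1, 2 and 3 can also be read as occupying three tributaries, of which tributary $l$ runs dry. Under uncertainty, the guarantee therefore extends to root trees but not to sink trees.

## 7. Conclusion

In scalar lines with exogenous shocks, and in deterministic lines with arbitrary states, the grand coalition is stable whenever no firm backfires. Concavity is not needed. When firms do backfire, the sum of their indices is the exact worst-case subsidy. A regulator can therefore certify stability one firm at a time, without evaluating any coalition.

Our model assumes that each firm occupies one site, is risk neutral, and knows the technologies of the others. Risk aversion and private information remain open. It would also be useful to bound the subsidy needed at confluences under uncertainty.

# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

By Assumption 1, $\varphi_h$ is nonincreasing. Pairs with $p'>p$ therefore contribute at most zero to (1), while $p'=p$ contributes exactly zero. If $p'\le p$, applying Assumption 1 to the myopic option at $p$ gives $U_h(p',\sigma_h(p))\ge\varphi_h(p)$. This proves the formula. If also $\sigma_h(p')\le\sigma_h(p)$, then $U_h(p',\sigma_h(p))=\varphi_h(p')$. ∎

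### EC.1.2. Proof of Proposition 1

At a cleaner intake the same discharge is feasible, earns at least as much, and gives an outflow that is no higher. This is Assumption 1. In case (a), $\sigma(p)=\min\{k(p)+u,b\}$ is nondecreasing, so Lemma 1 applies.

For case (b) we use the lattice argument of Topkis (1978). It suffices to treat a bloc, since a firm in a fixed situation is a bloc of length one. For a given intake, the feasible paths of pollution levels form a non-empty compact set, on which total profit is upper semicontinuous. Hence an optimal path with the cleanest last outflow exists.

Take such paths from intakes $p'\le p$, and form their coordinatewise minimum and maximum. We claim that both new paths are feasible and that their combined profit is no smaller.

At a firm where the original paths do not cross strictly, the two transitions are unchanged. Otherwise, one path goes from $r_1$ to $t_1$ and the other from $r_2$ to $t_2$, with $r_1<r_2$ and $\delta:=t_1-t_2>0$. Their discharges satisfy

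$$
x_1-x_2=\delta+k(r_2)-k(r_1)\ge\delta .
$$

Exchanging the outflows gives the discharges $x_1-\delta$ and $x_2+\delta$, both of which lie in $[x_2,x_1]$. The tolerance still holds and total damage is unchanged. By concavity, $f(x_1-\delta)+f(x_2+\delta)\ge f(x_1)+f(x_2)$. This proves the claim.

The maximum path starts at $p$, so it earns at most $\varphi_J(p)$. The minimum path, which starts at $p'$, therefore earns at least $\varphi_J(p')$ and is optimal. The tie-breaking rule gives $\sigma_J(p')\le\min\{\sigma_J(p'),\sigma_J(p)\}$. Thus $\sigma_J$ is nondecreasing, and Lemma 1 applies. ∎

### EC.1.3. Proof of Lemma 2

The case $m=1$ is trivial. For $m=2$, take the stated $L_1$ and put $L_2=L-L_1$. It suffices to show that $F_1(p)-L_1$ and $F_2(p)-L_2$ never have strictly opposite signs.

If $F_1(p)>L_1$ and $F_2(p)<L_2$, then $\min\{F_1(p),L-F_2(p)\}>L_1$. This contradicts the definition of $L_1$.

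If $F_1(p)<L_1$ and $F_2(p)>L_2$, then $t:=\max\{F_1(p),L-F_2(p)\}<L_1$. For $r\ge p$ we have $F_1(r)\le t$, and for $r\le p$ we have $L-F_2(r)\le t$. Hence $L_1\le t$, again a contradiction.

Raising $L$ by $\delta\ge0$ raises $L_1$ by an amount in $[0,\delta]$, so both parts are nondecreasing in $L$. For $m>2$, split $L$ between $F_1$ and $F_2+\dots+F_m$, and continue by induction. ∎

### EC.1.4. Proof of Lemma 3

(a) The first identity is Lemma 2 applied to Step 2. The second follows from $\bar L_\varnothing=\bar W_\varnothing(p_0)$. For $h\in H_n$ we have $G_h=0$, so Step 3 gives $y_h\le L_h+\beta_h$. Thus $\bar L_h\ge0$ and $\bar\tau_h=(-\bar L_h)^+=0$.

For (b) and (c), fix $h\in H$ and omit the subscript. Let $r\ge p$. Since $\bar W$ is nonincreasing, (2) and Lemma 1 give

$$
W(p)\ge U(p,\sigma(r))+\bar W(\sigma(r))\ge\varphi(p)-\beta+\bar W(\sigma(r)).
$$

Taking the supremum over $r\ge p$ yields $\varphi(p)+G(p)-\beta\le W(p)$. Lemma 2, applied to Step 3, now gives

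$$
\big(\varphi(p)-y\big)^++\big(G(p)-\bar L\big)^+
=\big(\varphi(p)+G(p)-L-\beta\big)^+\le\tau(p). \tag{EC.1}
$$

Part (c) follows because $G(p)\ge\bar W(\sigma(p))$.

For (b), let $(\pi,q)\in M(p)$. If $\bar\tau(q)=0$, then $\pi-y\le\varphi(p)-y\le\tau(p)$ by (EC.1). If $\bar\tau(q)>0$, then

$$
\pi-y+\bar\tau(q)=\pi+\bar W(q)-L-\beta\le W(p)-L\le\tau(p).
$$

This proves (b). ∎

### EC.1.5. Proof of Theorem 1

Fix a plan and put $q_\varnothing=p_0$. For each history $h$ with successors, Lemma 3(a) gives

$$
\sum_{c\in C(h)}\mu_c\tau_c(p_c)=\mu_h\bar\tau_h(q_h).
$$

Sum these identities. Since $\bar\tau_h(q_h)$ vanishes at the empty history and on $H_n$, we obtain

$$
\sum_{h\in H}\mu_h\big[\tau_h(p_h)-\bar\tau_h(q_h)\big]=0. \tag{EC.2}
$$

Now suppose that the plan is an $A$-plan. For $h\in A$, the bracket is at least $\pi_h-y_h$ by Lemma 3(b). For $h\notin A$, it is nonnegative by Lemma 3(c). This proves (3). Taking $A=H_S$ gives $\alpha(S)\ge v(S)$ for every $S\subseteq N$.

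Steps 3 and 2 give $y_h=L_h+\beta_h-\bar L_h$ and $\sum_{c\in C(h)}\mu_cL_c=\mu_h\bar L_h$. Summing over all situations,

$$
\alpha(N)=v(N)+B-\sum_{h\in H_n}\mu_h\bar L_h\le v(N)+B,
$$

where the inequality follows from Lemma 3(a). Hence $\operatorname{sub}(v)\le B$. If $B=0$, then $\alpha(N)=v(N)$ and $\alpha$ is in the core. ∎

### EC.1.6. Proof of Proposition 2

(a) For the lower bound, apply (3) with $A=\{h\}$ to the plan in which all firms are myopic. The upper bound is immediate from Step 3.

(b) The initial state enters the algorithm only through $\bar L_\varnothing=\bar W_\varnothing(p_0)$, which is nonincreasing in $p_0$. By Lemma 2, every part of every split is nondecreasing in the amount being split.

(c) Lemma 3(a) gives $\tau_h(p_0)=0$ for $h\in H_1$ and $\bar\tau_h=0$ for $h\in H_n$. For every firm, the conditional expected net profit from option $(\pi,q)$ is therefore $\pi-\tau_h(p)+\bar\tau_h(q)$. By Lemma 3(b), this is at most $y_h$. Along an optimal plan, (EC.2) shows that the net profits, weighted by $\mu_h$, sum to $v(N)=\sum_h\mu_hy_h$. Since every $\mu_h$ is positive, equality holds in every situation. ∎

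### EC.1.7. Proof of Theorem 2

Let $V_i(q)$ be the supremum of the total profit of firms $1,\dots,i$ over choices whose last outflow is at most $q$. Set $V_0(p_0)=0$. We evaluate $V_i$ only at attainable outflows, where it is finite.

For a bloc $J=[j:i]$, Assumption 1 gives

$$
V_i(q)\ge V_{j-1}(p)+U_J(p,q). \tag{EC.3}
$$

Apply (EC.3) with $q=\sigma_J(p)$, once at the intake $p$ and once at any attainable intake $p'$. Using (1), we obtain

$$
\begin{aligned}
V_i(\sigma_J(p))
&\ge\min\{V_{j-1}(p),V_{j-1}(p')\}+\max\{\varphi_J(p),U_J(p',\sigma_J(p))\}\\
&\ge\min\{V_{j-1}(p),V_{j-1}(p')\}+\varphi_J(p')-\beta_J .
\end{aligned}
\tag{EC.4}
$$

**Part (a).** We define $\alpha_1,\alpha_2,\dots$ recursively. An *$i$-play* consists of a set $S\subseteq[1:i]$ and a feasible sequence of options for firms $1,\dots,i$ that is myopic outside $S$. Its *excess* is $\sum_{j\in S}(\pi_j-\alpha_j)$. The unique $0$-play has excess $0$ and outflow $p_0$. Let

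$$
\alpha_i=\sup\big\{e'+\varphi_i(p'):\text{ some }(i-1)\text{-play has excess }e'\text{ and outflow }p'\big\}.
$$

Extending a play by an outsider leaves its excess unchanged. Extending it by a member gives an excess of at most zero, by the definition of $\alpha_i$. Hence all excesses are nonpositive, and $\alpha(S)\ge v(S)$ for every $S$.

Put $Z_i=\sum_{j\le i}(\alpha_j-\beta_j)$. We claim that every $i$-play with excess $e$ and outflow $q$ satisfies

$$
V_i(q)\ge e+Z_i. \tag{EC.5}
$$

This holds for $i=0$. Assume it for $i-1$, and extend a play with excess $e$ and outflow $p$. If firm $i$ is a member and chooses $(\pi,q)$, then (EC.3) and $\beta_i\ge0$ give

$$
V_i(q)\ge e+Z_{i-1}+\pi\ge(e+\pi-\alpha_i)+Z_i .
$$

If firm $i$ is an outsider, take any $(i-1)$-play with excess $e'$ and outflow $p'$. Both excesses are nonpositive, so $\min\{e,e'\}\ge e+e'$. By (EC.4) with $J=\{i\}$,

$$
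V_i(\sigma_i(p))\ge Z_{i-1}+e+e'+\varphi_i(p')-\beta_i .
$$

Taking the supremum over the second play gives $V_i(\sigma_i(p))\ge e+Z_i$. This proves (EC.5).

Apply (EC.5) to the $n$-play with $S=\varnothing$. It gives $v(N)\ge Z_n=\alpha(N)-B$, so $\operatorname{sub}(v)\le B$.

**Part (b).** Now let $\alpha$ be the downstream incremental allocation. Put $\Delta_i(q)=V_i(q)-v([1:i])$, so that $\Delta_i\le0$ and $\Delta_0(p_0)=0$. If a member $i\in S$ chooses $(\pi_i,q)$ at intake $p$, then (EC.3) gives

$$
\Delta_i(q)\ge\Delta_{i-1}(p)+\pi_i-\alpha_i .
$$

Next let $J=[j:i]$ be a bloc of outsiders with intake $p$. Since $\Delta_{j-1}\le0$, every attainable $p'$ satisfies

$$
\min\{V_{j-1}(p),V_{j-1}(p')\}\ge\Delta_{j-1}(p)+V_{j-1}(p').
$$

Moreover, $\sup_{p'}[V_{j-1}(p')+\varphi_J(p')]\ge v([1:i])$. As $\beta_J=0$, inequality (EC.4) yields

$$
\Delta_i(\sigma_J(p))\ge\Delta_{j-1}(p).
$$

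Adding the inequalities for members and blocs along the line gives $\sum_{i\in S}(\pi_i-\alpha_i)\le\Delta_n(q_n)\le0$. If $B=0$, we may take all blocs to be singletons. Since $\alpha(N)=v(N)$, the allocation is then in the core. ∎

### EC.1.8. Proof of Theorem 3

For each situation $h\in H_i$, choose $r_h,r_h'\in P_{i-1}$ such that

$$
\delta_h:=\varphi_h(r_h')-\max\{\varphi_h(r_h),U_h(r_h',\sigma_h(r_h))\}\ge(\beta_h-\varepsilon/n)^+ .
$$

Insert two firms next to firm $i$, both observing the same situation $h$ as firm $i$.

- The supplier has intake set $\{0\}$ and outflow set $P_{i-1}$. Its options are $(0,r_h)$, which is myopic, and $(0,r_h')$.
- The customer has intake set $P_i$, outflow set $\{0\}$ and one option at each intake. It earns $\delta_h$ if its intake is at most $\sigma_h(r_h)$, and zero otherwise.

Both satisfy Assumption 1 and have index zero. The new initial state is $0$. Consecutive triples are joined through the single state $0$, so they do not affect one another. The construction preserves the properties of being scalar and of being deterministic.

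Consider one triple in situation $h$. If the outflow of firm $i$ is at most $\sigma_h(r_h)$, then the firm earns at most $\varphi_h(r_h')-\delta_h$ at either intake. Otherwise the customer earns nothing, and the firm earns at most $\varphi_h(r_h')$, because $\delta_h\ge0$ implies $\varphi_h(r_h)\le\varphi_h(r_h')$. The grand coalition therefore has value at most $\sum_h\mu_h\varphi_h(r_h')$.

On the other hand, firm $i$ and its supplier can together secure $\sum_{h\in H_i}\mu_h\varphi_h(r_h')$. Its customer alone secures $\sum_{h\in H_i}\mu_h\delta_h$. These $2n$ coalitions partition the firms. Hence

$$
\operatorname{sub}(\tilde v)\ge\sum_{h\in H}\mu_h\delta_h\ge B-\varepsilon,
$$

as required. ∎

### EC.1.9. Proof of Corollary 1

Sufficiency follows from Theorem 2 in case (a) and from Theorem 1 in case (b). For necessity, suppose that a technology in $\mathcal F$ has index $\beta>0$. Apply Theorem 3, with $\varepsilon<\beta$, to a deterministic line consisting of this technology alone. The result is a line of three firms, built from $\mathcal F$, whose core is empty. ∎

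## EC.2. Examples

### EC.2.1. A Core with No Marginal Vector

All state sets are $\{0,1\}$, and $p_0=1$. The first shock selects one of three equally likely regimes. In regime III, a fair coin is tossed after firm 1 acts. Table EC.1 lists the options $(\pi,q)$ at intake $p$, with the myopic option first.

**Table EC.1. Menus for Example 2**

| Regime | Firm 1 | Firm 2 | Firm 3 | Firm 4 |
|---|---|---|---|---|
| I | $(0,p)$ | $(0,p),(0,0)$ | $(0,p),(0,0)$ | $(1-p,p)$ |
| II | $(0,p)$ | $(0,p),(0,0)$ | $(1-p,1),(0,0)$ | $(1-p,p)$ |
| III, heads | $(0,p),(-1,0)$ | $(2-2p,1),(0,0)$ | $(2-2p,p)$ | $(0,p)$ |
| III, tails | same decision as for heads | $(0,p)$ | $(0,p)$ | $(2-2p,p)$ |

In every listed option the profit is nonincreasing in $p$ and the outflow is nondecreasing in $p$. Hence Assumption 1 holds and $B=0$.

Conditional on the regime, a coalition $S$ has value 1 in the following cases, and value 0 otherwise.

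- In regime I, $S$ contains $\{2,4\}$ or $\{3,4\}$.
- In regime II, $S$ contains $\{2,3\}$ or $\{3,4\}$.
- In regime III, $S$ contains $\{2,3\}$ or $\{1,2,4\}$.

The first two cases can be read from the table. In regime III, if firm 1 does not clean the water, the coalition earns 2 on heads when it contains $\{2,3\}$, and nothing otherwise. If firm 1 is a member and cleans, the coalition pays 1. It then earns 2 on heads exactly when $2\in S$, and 2 on tails exactly when $4\in S$.

Consequently,

$$
v(\{2,3\})=v(\{3,4\})=v(\{1,2,4\})=\tfrac23,\qquad v(N)=1,
$$

and $v(S)=0$ whenever $S$ contains at most one of firms 2, 3 and 4. Adding the three displayed core constraints gives $2\alpha(N)-\alpha_1\ge2$. Since $\alpha(N)=1$ and $\alpha_1\ge0$, we have $\alpha_1=0$ and all three constraints are tight. The core, which is non-empty by Theorem 1, is thus $\{(0,\frac13,\frac13,\frac13)\}$. Every marginal vector gives zero to whichever of firms 2, 3 and 4 joins first, so none lies in the core.

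### EC.2.2. An SDG That Is Not Directional-convex in the River Order

Take five firms with no initial pollution, no degradation and basic levels zero. Let $b=(3,3,4,4,4)$ and $u=(3,1,1,1,1)$, and let profits be linear with slopes $(1,1,1,3,2)$.

Consider coalitions that contain firms 1 and 4 but not firm 2. Firm 2 discharges $\min\{1,3-x_1\}$, so any $x_1\in(2,3)$ is dominated by $x_1=3$. The coalition therefore has two possibilities:

$$
x_1=3,\ \ x_3+x_4+x_5\le1;\qquad\text{or}\qquad x_1\le2,\ \ x_1+x_3+x_4+x_5\le3 .
$$

If firm 3 is an outsider, then $x_3=1$ in both cases. Filling the available capacity in decreasing order of slope gives

$$
v(\{1,4\})=4,\quad v(\{1,4,5\})=5,\quad v(\{1,3,4\})=6,\quad v(\{1,3,4,5\})=6 .
$$

Let $S=\{1,3,4\}$ and $T=\{1,4,5\}$. Then $\min(T\setminus S)>\max(S\cap T)$ and $\min(S\setminus T)>\min(S\cap T)$. Directional-convexity in the river order (Liu et al. 2023, Definition 3) would require $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$. Here the left side is 11 and the right side is 10.
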